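# The Gradient Complexity of Nonsmooth Convex-Concave Minimax Optimization and the Geometry of the Nonsmooth Terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many gradients of a smooth convex-concave function $K$ are needed to solve $\min_x\max_y f(x)+K(x,y)-g(y)$ when the convex functions $f$ and $g$ are known. For every pair $f,g$ with bounded domains, we prove an upper bound in terms of covering numbers and a lower bound in terms of the sequential fat-shattering dimension. For separable functions and a broad class of constraints, the bounds agree up to logarithms when the two blocks are comparable or the coupling is bilinear. For every compact convex set $X$, we show that the rate $N^{-2/p}$, $0<p\le2$, is attainable on $X\times X$ if and only if the sequential fat-shattering dimension of $X$ at scale $s$ is $O(s^{-p})$, again up to logarithms. In particular, this identifies the sets on which the classical rate $O(1/N)$ can be improved by a power of $N$.

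**Key words:** minimax optimization, convexity-concavity, oracle complexity, metric entropy, sequential fat-shattering dimension.

**AMS subject classification:** 90C47, 90C60

## 1. Problem setting

Let $\mathcal X$ and $\mathcal Y$ be Euclidean spaces of dimension at most $d$, where $d\ge2$. We study the model of Dai, Wang and Zhang [1],
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ L(x,y):=f(x)+K(x,y)-g(y).\tag{1.1}$$
Here $f$ and $g$ are proper lower semicontinuous convex functions whose domains have diameter at most $D$. The function $K$ is convex-concave, and its derivative ${\rm D}K$ is $\eta$-Lipschitz.

**Example 1.1.** Indicator functions $f=\delta_X$ and $g=\delta_Y$ give a smooth game on compact convex sets $X$ and $Y$.

**Example 1.2.** The choice $f(x)=g(x)=\mu\sum_i x_i\log x_i$ on the probability simplex gives an entropy-regularized game.

An algorithm knows $f$, $g$ and $\eta$. It learns about $K$ from an oracle returning $K$ and ${\rm D}K$ at a point. Let $N(\varepsilon)$ be the least number of calls with which a deterministic algorithm can, for every admissible $K$, find a feasible $(\bar x,\bar y)$ with
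$$\sup_yL(\bar x,y)-\inf_xL(x,\bar y)\le\varepsilon .$$
Let $N_0(\varepsilon)$ be the same number when $K$ is bilinear plus affine. Throughout, $c$ denotes absolute constants and $\Lambda=\log(2+d+\eta D^2/\varepsilon)$. We write $A\approx A'$ if $1+A$ and $1+A'$ agree up to a factor $c\Lambda^c$.

Most known bounds use $f$ and $g$ only through a diameter or a modulus of strong convexity. Nemirovski [2] obtained the rate $O(1/N)$, and Ouyang and Xu [3] proved matching lower bounds on Euclidean balls. With condition numbers $\kappa_f$ and $\kappa_g$, Lin *et al.* [4] and Kovalev and Gasnikov [5] reached the order $\sqrt{\kappa_f\kappa_g}$, which is optimal by Zhang *et al.* [6]. Recent work treats parameter-free composite methods [7] and separate block smoothness constants [8]. Dai *et al.* [1] studied a semi-proximal method for (1.1) and its linear convergence under metric subregularity.

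Guzmán [9] asked whether finer geometry of the feasible set can help in convex minimization. The closest result to ours is due to Loginov *et al.* [10], who obtained the optimal rate $\tilde O(N^{-2})$ for monotone problems on $\ell_1$ balls and simplices. For Lipschitz minimization, Srebro and Sridharan [11] gave lower bounds by the fat-shattering dimension, and Martínez-Rubio *et al.* [12] bounded a related online game by its sequential version.

We use two measures of the size of a bounded set $C$ at a scale $s>0$.

- The *entropy dimension* $n(C,s)$ is the least integer $n\ge1$ such that $2^n$ balls of radius $s\sqrt n$ cover $C$.
- The *tree dimension* $\tau(C,s)$ is the largest depth of a complete binary tree labelled as follows. Leaves carry points of $C$. Each internal node carries an affine function with unit gradient, which is at most $-s$ on the leaves of its left subtree and at least $s$ on those of its right subtree. This is the sequential fat-shattering dimension of [13].

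A *slice of $f$ of depth $\gamma$* is a set $\{x:f(x)+\langle\theta,x\rangle\le\min(f+\langle\theta,\cdot\rangle)+\gamma\}$. Let $n_f(\gamma,s)$ and $\tau_f(\gamma,s)$ be the largest values of $n(C,s)$ and $\tau(C,s)$ over these slices. With $\delta=\sqrt{\gamma/\eta}$, define
$$Q(\gamma)=\min_{k\in\{1,2,\dots\}}\min\Big\{n_f(\gamma,\delta\sqrt k)+k\,n_g(\gamma,\delta),\ \ k\,n_f(\gamma,\delta)+n_g(\gamma,\delta\sqrt k)\Big\},$$
$$Q_0(\gamma)=\min_{t>0}\big\{n_f(\gamma,t\delta)+n_g(\gamma,\delta/t)\big\}.$$

Section 2 develops the geometric tools. Section 3 shows that $Q$ and $Q_0$ bound $N$ and $N_0$ for all $f$ and $g$. Section 4 proves the lower bounds and characterizes the attainable rates on $X\times X$ for an arbitrary compact convex set $X$. Examples are given in Section 5, and open questions in Section 6.

## 2. Preliminary

Let $B$ be the closed unit ball and $G$ a standard Gaussian vector. For a compact convex set $W$, let $h_W$ be its support function and $w(W)=\mathbb E\,h_W(G)$ its Gaussian width. Recall that $w(AW)\le\|A\|w(W)$ for linear maps $A$. If $C$ has diameter at most $D$, then
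$$n(C,s/t)\le\lceil t^2\rceil\, n(C,s),\qquad n(C,s)\le\lceil D^2/s^2\rceil,\qquad \tau(C,s)\le D^2/s^2.\tag{2.1}$$
The first two inequalities follow from the definition. For the third, the conditional means of a uniformly random leaf form a martingale whose increments have norm at least $s$.

We use the following classical facts.

- **(F1)** (Pisier [14, Theorem 2.5], with Chebyshev's inequality.) Let $P\subset\mathbb R^d$ be symmetric, compact and convex, let $Z=Z(G)$ take values in $P$, and put $M=\mathbb E[ZG^T]$. Then $MG\in\kappa P$ with probability at least $0.9$, where $\kappa=c\log d\ge1$.
- **(F2)** ([15].) A half-space whose boundary contains the centroid of a log-concave density carries at most a fraction $1-1/e$ of its mass. A log-concave probability density on $\mathbb R$ with standard deviation $\sigma$ is bounded by $1/\sigma$.
- **(F3)** (McMullen [16].) For compact convex $W\subset\mathbb R^r$, $\ (2\pi)^{-r/2}\int e^{-{\rm dist}(z,W)^2/2}dz\le e^{w(W)}$.
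- **(F4)** (Šidák [17].) The Gaussian measure of an intersection of symmetric slabs is at least the product of their measures.
- **(F5)** (Rogers and Shephard [18].) For compact convex $A\subset\mathbb R^r$, $\ {\rm vol}(A-A)\le4^r\,{\rm vol}(A)$.

For $m\ge1$, call a set $C$ *$(m,s)$-simple* if
$$C\subset F+W+s\sqrt m\,B,$$
where $F$ is an affine subspace of dimension at most $m$ and $W$ is compact convex with $w(W)\le ms$. Our first aim is to obtain such a decomposition from a single covering number. We start with a duality argument of the kind used by Milman and Pisier (see [14]).

**Lemma 2.1.** *Let $P$ be symmetric, compact and convex, and let $s>0$. There is a matrix $0\preceq M\preceq sI$ with $\mathbb P(MG\in\kappa P)\ge0.9$ such that $P\subset F+W$, where $\dim F\le2\,{\rm tr}M/s$ and $w(W)\le2\,{\rm tr}M$.*

**Proof.** Let $\mathcal M$ be the compact convex set of matrices in (F1), and let $\|\cdot\|_1$ be the nuclear norm. Since $w((I-A)P)=\max_{M\in\mathcal M}{\rm tr}((I-A)M)$, the minimax theorem gives
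$$\min_A\{w((I-A)P)+s\|A\|_1\}=\max\{{\rm tr}M:M\in\mathcal M,\ \|M\|\le s\}.$$
The set $\mathcal M$ is invariant under right multiplication by orthogonal matrices. By polar decomposition, some maximizer $M$ is therefore positive semidefinite.

Split a minimizer as $A=A_1+A_2$, where $A_1$ collects the singular values above $1/2$. Then ${\rm rank}\,A_1\le2\,{\rm tr}M/s$ and $\|(I-A_2)^{-1}\|\le2$. The identity
$$z=(I-A_2)^{-1}A_1z+(I-A_2)^{-1}(I-A)z$$
gives $F$ and $W$. $\square$

**Lemma 2.2.** *Every compact convex $C\subset\mathbb R^d$ is $(m,s)$-simple with $m\le c\,n(C,s)\log^2d$.*

**Proof.** Put $n=n(C,s)$ and $\rho=4s\sqrt n$. The set $C-C$ contains a symmetric $\rho$-net $V$ with at most $4^n$ points. With $P={\rm conv}\,V$, the set $C$ lies in a translate of $P+\rho B$. It suffices to show that $t={\rm tr}M$ in Lemma 2.1 is at most $cns\log^2d$.

We first adapt the argument of Hyers and Ulam [19] on approximate convexity. Each midpoint of two points of $V$ differs from a point of $V$ by a vector of norm at most $\rho$. Let $E$ be the convex hull of these vectors and their negatives, so that $E$ has at most $2\cdot16^n$ generators. By induction, every average of $2^j$ points of $V$ lies in $V+jE$.

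Take $j=\lceil\log_2(d+1)\rceil$ and $J=j+2$. Any $z\in P$ is a convex combination of $d+1$ points of $V$. Rounding the weights down to multiples of $2^{-j-1}$ loses at most half of the mass. Hence $z$ is the midpoint of a point of $P$ and an average of $2^j$ points of $V$. It follows that an inclusion $P\subset V+JE+rB$ implies the same inclusion with $r/2$. Starting from $r=\rho$ and passing to the limit gives
$$P\subset V+JE.\tag{2.2}$$

We have ${\rm tr}M^2\le st$. By Lemma 2.1, Chebyshev's inequality and a union bound, each of the following four events has probability at least $0.9$:

- $MG\in\kappa P$;
- $\langle G,MG\rangle\ge t-5\sqrt{st}$;
- $\|MG\|\le4\sqrt{st}$;
- $\langle G,v\rangle\le4\sqrt n\,\|v\|$ for all $v\in V$ and all generators $v$ of $E$.

Fix $G$ in their intersection. By (2.2), $MG\in\kappa v+\kappa JE$ for some $v\in V$, and then $\kappa\|v\|\le4\sqrt{st}+\kappa J\rho$. Thus
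$$t-5\sqrt{st}\le4\sqrt n\,\big(4\sqrt{st}+2\kappa J\rho\big),$$
which gives $t\le c\kappa Jns$. $\square$

A *tracker of radius $s$* for $C$ receives a decreasing sequence of nonempty compact convex subsets of $C$, one at a time. It maintains a point, its *center*, within distance $s$ of the current set. Its *cost* is the largest possible number of changes of the center. The next lemma applies the center of gravity method to the density in (F3), whose relation to metric entropy was studied by Mourtada [20].

**Lemma 2.3.** *An $(m,s)$-simple set $C$ of diameter at most $D$ has a tracker of radius $s$ and cost at most $cm\log(2+D/s)$.*

**Proof.** Rescale and translate so that $s=1$ and $F$ is linear. Let $P$ be the product of two sets: a cube in $F$ of side $D$ containing the projection of $C$, and the projection of $W$ onto $F^\perp$. Then $C\subset P+\sqrt m\,B$. Let $\nu$ have density $e^{-{\rm dist}(z,P)^2/2}$ times the Gaussian normalizing constant. This density is log-concave, and by (F3) its total mass is at most $(1+D)^me^m$.

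The center $o$ is the centroid of $\nu$ restricted to the half-spaces chosen so far. While $o$ is at distance more than $1$ from the current set, choose a unit vector $u$ with $\langle u,z-o\rangle\le-1$ on that set. Add the half-space $\langle u,z-o\rangle\le0$ and recompute $o$. By (F2), the mass left after $J$ updates is at most $0.64^J(1+D)^me^m$.

Let $z$ belong to the current set, and let $\Sigma$ be the intersection of the $J$ slabs $|\langle u,\cdot\rangle|\le1$. All the half-spaces contain $z+\Sigma$. Moreover, $\nu$ dominates the standard Gaussian measure centered at a point $z'\in P$ with $\|z-z'\|\le\sqrt m$. Symmetry of $\Sigma$ and (F4) give
$$\nu(z+\Sigma)\ge e^{-m/2}\,\mathbb P(G\in\Sigma)\ge e^{-m/2}\,0.68^J.$$
Comparing the two estimates bounds $J$. $\square$

The last tool is a small regularizer whose slices shrink while the parameter $m$ stays fixed. It is built from Gaussian smoothing (see, e.g., [21]).

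**Lemma 2.4.** *Let $C$ be $(m,s)$-simple. There is a finite convex function $\Omega\ge0$, with $\Omega\le1$ on $C$, whose slices of depth $\alpha$ are $(m,2s\sqrt\alpha)$-simple for every $\alpha>0$.*

**Proof.** Put $a=1/(ms)$ and $\varphi(\theta)=\mathbb E\,h_W(\theta+aG)-a\,w(W)$. Then $h_W-1\le\varphi\le h_W$. So the conjugate $\varphi^*$ has domain $W$ and takes values in $[0,1]$ there. Define
$$2\Omega(y)=\min\big\{\varphi^*(u)+\|v\|^2/(ms^2):\ y-u-v\in F\big\}.$$
This function is finite, convex and nonnegative, and $\Omega\le1$ on $C$.

Suppose that $2\Omega-\langle\theta,\cdot\rangle$ is within $2\alpha$ of its finite minimum at $y$. Then $\langle\theta,\cdot\rangle$ is constant on $F$, and the minimization separates in $u$ and $v$. Consequently $v$ lies in a ball of radius $s\sqrt{2\alpha m}$ whose center depends only on $\theta$, and $u$ lies in
$$W'=\{u:\varphi^*(u)-\langle\theta,u\rangle+\varphi(\theta)\le2\alpha\}.$$
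For $b>0$, Fenchel's inequality gives $b\,h_{W'}(G)\le\varphi(\theta+bG)-\varphi(\theta)+2\alpha$. Taking expectations,
$$b\,w(W')\le\big(\sqrt{a^2+b^2}-a\big)w(W)+2\alpha\le\frac{b^2}{2a^2}+2\alpha .$$
The choice $b=2a\sqrt\alpha$ yields $w(W')\le2ms\sqrt\alpha$. $\square$

## 3. The algorithm and its complexity

A *lower certificate* is a pair $(\bar y,\ell)$ with $\bar y\in{\rm dom}\,g$ and $\ell$ affine, such that $\ell\le K(\cdot,\bar y)-g(\bar y)$. Its value is $\min(f+\ell)$. An *upper certificate* is a pair $(\bar x,a)$ with $\bar x\in{\rm dom}f$ and $a$ affine, such that $a\ge f(\bar x)+K(\bar x,\cdot)$. Its value is $\max(a-g)$. The difference of the two values bounds the duality gap of $(\bar x,\bar y)$.

A call at a feasible point $z=(x,y)$ gives certificates $(y,\ell_z)$ and $(x,a_z)$, where
$$\ell_z(x')=K(z)+\langle{\rm D}_xK(z),x'-x\rangle-g(y),\qquad a_z(y')=f(x)+K(z)+\langle{\rm D}_yK(z),y'-y\rangle .$$
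Convex combinations of certificates are certificates. For finitely many affine functions $\ell_j$, the minimax theorem gives
$$\min\big(f+\max_j\ell_j\big)=\max_{\ell\in{\rm conv}\{\ell_j\}}\min(f+\ell),\tag{3.1}$$
and the analogous identity holds on the concave side.

The following algorithm is one phase of our method. The use of levels comes from [22], and the extrapolation in $x$ from accelerated level methods [23]. The tracker for $x$ is kept throughout the phase, while the tracker for $y$ is restarted in each of $k$ stages.

**Algorithm 3.1.**

**Step 0.** Input certificates $(\bar y,\ell_0)$ and $(\bar x_0,a_0)$. After adding a constant to $K$, their values are $0$ and $\gamma>0$. Choose an integer $k\ge1$ and a finite convex $\Omega\ge0$ with $\Omega\le\gamma/8$ on the slice $Y_0=\{a_0-g\ge0\}$. Put
$$\delta=\sqrt{\gamma/\eta},\quad r_x=\frac{\delta\sqrt k}6,\quad r_y=\frac{r_x}k,\quad\tilde g=g+\Omega,\quad U_i=\gamma-\frac{i\gamma}{4k}.$$
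Set $i=0$ and $C_x=\{f+\ell_0\le\gamma/4\}$, and start a tracker of radius $r_x$ for $C_x$.

**Step 1.** Set $C_y=\{a_i-\tilde g\ge U_{i+1}\}$, and start a tracker of radius $r_y$ for $C_y$. Write $Tu=(1-1/k)\bar x_i+u/k$.

**Step 2.** While $C_x$ and $C_y$ are nonempty, repeat the following. Let $\widehat C_x$ and $\widehat C_y$ be their intersections with the balls of radii $r_x$ and $r_y$ about the centers. Pick $z^0\in T\widehat C_x\times\widehat C_y$ and compute
$$u^1\in\arg\min_{u\in\widehat C_x}\{f(u)+\langle{\rm D}_xK(z^0),u\rangle\},\qquad y^1\in\arg\min_{y\in\widehat C_y}\{\tilde g(y)-\langle{\rm D}_yK(z^0),y\rangle\}.$$
With $z^1=(Tu^1,y^1)$, update
$$C_x:=C_x\cap\{f+\ell_{z^1}\le\gamma/4\},\qquad C_y:=C_y\cap\{a_{z^1}-\tilde g\ge U_{i+1}\}.$$

**Step 3.** If $C_x=\emptyset$, stop. Otherwise use (3.1) to combine the certificates defining the empty set $C_y$ into $(\bar x_{i+1},a_{i+1})$ with $\max(a_{i+1}-\tilde g)\le U_{i+1}$. Set $i:=i+1$, and go to Step 1 if $i<k$.

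**Proposition 3.1.** *Suppose that the trackers have costs at most $J_x$ and $J_y$. Then Algorithm 3.1 makes at most $2(J_x+1)+2k(J_y+1)$ calls and yields certificates whose values differ by at most $7\gamma/8$.*

**Proof.** We claim that each pass through Step 2 removes all of $\widehat C_x$ or all of $\widehat C_y$. Suppose that $u\in\widehat C_x$ and $y\in\widehat C_y$ both survive. The set $T\widehat C_x\times\widehat C_y$ has diameter at most $\sqrt8\,r_y$. Optimality of $u^1,y^1$ and the Lipschitz condition give
$$\frac1k\big[(f+\ell_{z^1})(u^1)-(f+\ell_{z^1})(u)\big]+\big[(a_{z^1}-\tilde g)(y)-(a_{z^1}-\tilde g)(y^1)\big]\le8\eta r_y^2<\frac\gamma{4k}.\tag{3.2}$$
In every stage $\max(a_i-\tilde g)\le U_i$, so
$$(f+\ell_{z^1})(\bar x_i)-\Omega(y^1)\le f(\bar x_i)+K(\bar x_i,y^1)-\tilde g(y^1)\le U_i.$$
By convexity of $f$ and $\Omega\ge0$,
$$(a_{z^1}-\tilde g)(y^1)=(f+\ell_{z^1})(Tu^1)-\Omega(y^1)\le\Big(1-\frac1k\Big)U_i+\frac1k(f+\ell_{z^1})(u^1).$$
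Add this to (3.2). Since $u$ survives and $U_i\ge3\gamma/4$, we obtain
$$(a_{z^1}-\tilde g)(y)<\Big(1-\frac1k\Big)U_i+\frac\gamma{2k}\le U_{i+1}.$$
This contradicts the survival of $y$. Each pass therefore moves a center or empties a set, and it uses two calls. This proves the count.

If $C_x$ becomes empty, (3.1) gives a lower certificate of value at least $\gamma/4$. Otherwise $a_k-g\le3\gamma/4+\gamma/8$ on $Y_0$, while $a_0-g<0$ outside $Y_0$. By (3.1), a convex combination of these two upper certificates has value at most $7\gamma/8$. $\square$

We can now prove the general upper bound.

**Theorem 3.1.** *For all $f$ and $g$ as in Section 1 and all $\varepsilon>0$,*
$$N(\varepsilon)\le c\Lambda^4\sup_{\gamma\ge\varepsilon}Q(\gamma),\qquad N_0(\varepsilon)\le c\Lambda^4\sup_{\gamma\ge\varepsilon}Q_0(\gamma).$$

**Proof.** Call the oracle at a feasible point, solve (1.1) with $K$ linearized there, and call again at the solution. As in (3.2), the two certificates from the second call have values differing by at most $2\eta D^2$. By Proposition 3.1, $c\Lambda$ phases then suffice. It remains to bound the cost of a phase with $\gamma\ge\varepsilon$ by $c\Lambda^3Q(\gamma)$.

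Exchanging the players if necessary, let $k$ attain $Q(\gamma)$ in its first expression. By (2.1), $k\le Q(\gamma)\le2\lceil D^2/\delta^2\rceil$, so every logarithm below is at most $c\Lambda$.

The set $C_x$ lies in a slice of $f$ of depth $\gamma$. Lemmas 2.2 and 2.3, together with (2.1), give $J_x\le c\Lambda^3n_f(\gamma,\delta\sqrt k)$.

By Lemma 2.2, $Y_0$ is $(m,\delta/18)$-simple with $m\le c\Lambda^2n_g(\gamma,\delta)$. Let $\Omega$ be $\gamma/8$ times the function of Lemma 2.4. In Step 1, let $\hat y$ maximize $a_i-\tilde g$. Since $\Omega$ is finite, there is $\theta\in\partial\Omega(\hat y)$ such that $\hat y$ maximizes $a_i-g-\langle\theta,\cdot\rangle$. For $y\in C_y$,
$$\Omega(y)-\Omega(\hat y)-\langle\theta,y-\hat y\rangle\le(a_i-\tilde g)(\hat y)-(a_i-\tilde g)(y)\le\frac\gamma{4k}.$$
Lemma 2.4 with $\alpha=2/k$ shows that $C_y$ is $(m,r_y)$-simple. Hence $J_y\le c\Lambda^3n_g(\gamma,\delta)$, and the first bound follows.

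For bilinear coupling, take $k=1$, $\Omega=0$, $r_x=t\delta/6$ and $r_y=\delta/(6t)$. The error in (3.2) is now at most $8\eta r_xr_y<\gamma/4$, so Proposition 3.1 still holds. Both tracked sets lie in slices of depth $\gamma$. The minimum defining $Q_0$ is attained with $\max\{t,1/t\}\le1+D/\delta$, and Lemmas 2.2 and 2.3 finish the proof. $\square$

**Remark 3.1.** The theorem counts oracle calls only. The decompositions and centroids require no access to $K$, but we do not claim that they can be computed efficiently.

## 4. The optimal rate of convergence

The usual lower bounds hide a chain of coordinates by rotating a Euclidean ball [3, 6]. A general set has no such symmetry. The next lemma extracts the required orthogonal directions from a tree.

**Lemma 4.1.** *Let $C$ have diameter at most $D$, let $0<\vartheta\le1/n$, and suppose that $\tau(C,s)\ge c\,n\log(2+D/(\vartheta s))$ with $c$ large enough. Let vectors $x^1,\dots,x^n$ be presented adaptively. After seeing $x^r$, one can choose a unit vector $u_r\perp x^1,\dots,x^r,u_1,\dots,u_{r-1}$ and a number $\beta_r\ge s/2$, in such a way that at the end some $x^*\in C$ satisfies*
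$$|\langle u_r,x^*\rangle/\beta_r-1|\le\vartheta,\qquad r=1,\dots,n.$$

**Proof.** Take a tree of depth $H=\tau(C,s)$ and put $\zeta=\vartheta s/2$. We maintain a set $S$ of leaves, initially all of them. To *fix* a unit vector means to pass to a subset of $S$ on which the inner product with that vector varies by at most $\zeta$. This can be done while dividing $|S|$ by at most $1+D/\zeta$.

In round $r$, first fix the normalized component of $x^r$ orthogonal to the vectors fixed so far, if it is nonzero. Then descend the tree, always entering the subtree with more leaves of $S$. The discarded subtrees contain $|S|-1$ such leaves. So if $|S|\ge2$, some node has at least $|S|/(2H)$ of them on each side.

The two sides are separated by $2s$ along the gradient at that node. The component of this gradient in the span of the fixed vectors accounts for at most $\zeta\sqrt{2n}\le s$. Hence the sides are separated by at least $s$ along the normalized orthogonal component. Giving this component a suitable sign, we obtain $u_r$ with $\langle u_r,\cdot\rangle\ge s/2$ on one side. Keep that side, fix $u_r$, and let $\beta_r$ be the value of $\langle u_r,\cdot\rangle$ at a remaining leaf.

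A round divides $|S|$ by at most $2H(1+D/\zeta)^2$. By the hypothesis and (2.1), $|S|\ge2$ throughout. Any leaf remaining at the end serves as $x^*$. $\square$

**Theorem 4.1.** *Let $\delta=\sqrt{\varepsilon/\eta}$. For all $f$ and $g$, all $t>0$ and all integers $k\ge1$,*
$$\min\{\tau_f(\varepsilon,8t\delta),\ \tau_g(\varepsilon,8\delta/t)\}\le c\Lambda\,(N_0(\varepsilon)+1),\tag{4.1}$$
$$\min\{k,\ \tau_f(\varepsilon,12\delta\sqrt k)\}\le c\Lambda\,(N(\varepsilon)+1).\tag{4.2}$$
*The second inequality also holds with $g$ in place of $f$.*

**Proof.** Put $n=N_0(\varepsilon)+1$, $s=8t\delta$ and $s'=8\delta/t$. Suppose that (4.1) fails with a large constant, and take the corresponding slices, with tilts $\theta$ and $\theta'$. Then $s,s'\le D$ and $D/\delta\ge8$. By (2.1), the numbers $n$, $D/s$ and $D/s'$ are bounded by fixed powers of $D/\delta$. We may therefore apply Lemma 4.1 to both slices, with $\vartheta$ a sufficiently high fixed power of $\delta/D$.

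Run an optimal algorithm and regard its output $(\hat x,\hat y)$ as query number $n$. The lemma produces $(u_r,\beta_r)$ from the $x$-components of the queries and $(v_r,\beta_r')$ from their $y$-components. Put $\xi_0=1$, $\xi_r(x)=\langle u_r,x\rangle/\beta_r$ and $\psi_r(y)=\langle v_r,y\rangle/\beta_r'$, and define
$$K(x,y)=\langle\theta,x\rangle-\langle\theta',y\rangle+8\varepsilon\sum_{r=1}^n\psi_r(y)\big(\xi_{r-1}(x)-\xi_r(x)\big).$$
The bilinear part has norm at most $64\varepsilon/(ss')=\eta$. At query $r$, all $\xi_j$ and $\psi_j$ with $j\ge r$ vanish. The answer thus involves only data already chosen, so the construction is consistent.

The output is feasible, so $|\xi_r(\hat x)|\le2+2D/s$ and $|\psi_r(\hat y)|\le2+2D/s'$. Also $\xi_n(\hat x)=0$. By the choice of $\vartheta$, the sum in $K$ is at least $3/4$ at $(\hat x,y^*)$ and at most $1/4$ at $(x^*,\hat y)$. Since $x^*$ and $y^*$ lie in slices of depth $\varepsilon$,
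$$L(\hat x,y^*)-L(x^*,\hat y)\ge4\varepsilon-2\varepsilon>\varepsilon,$$
a contradiction.

If (4.2) fails, put $n=N(\varepsilon)+1\le k$ and $s=12\delta\sqrt k$. Use the same construction with
$$K(x,y)=\langle\theta,x\rangle+\frac{\eta s^2}{32}\sum_{r=1}^n\big(\xi_{r-1}(x)-\xi_r(x)\big)^2,$$
whose derivative is $\eta$-Lipschitz. The sum is at least $1/n$ at $\hat x$ and at most $1/(2n)$ at $x^*$. The gap is therefore at least $\eta s^2/(64n)-\varepsilon>\varepsilon$. $\square$

Call a compact convex set *solid* if, in some orthonormal coordinates with a suitable origin, it is closed under setting coordinates to zero. Boxes, ellipsoids and weighted $\ell_p$ balls are solid. Call $f$ *regular* if it is separable or is the indicator of a solid set.

**Theorem 4.2.** *Let $f$ and $g$ be regular, and write $\delta=\sqrt{\gamma/\eta}$. Then $N_0(\varepsilon)\approx\sup_{\gamma\ge\varepsilon}Q_0(\gamma)$, and for every $\gamma\ge\varepsilon$,*
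$$\inf_{t>0}\big\{n_f(\gamma,t\delta)+n_g(\gamma,\delta/t)+t^2+t^{-2}\big\}\le c\Lambda^2(N(\varepsilon)+1).\tag{4.3}$$
*If moreover $n_f(\gamma,\delta)\approx n_g(\gamma,\delta)$ for $\gamma\ge\varepsilon$, for instance if $f=g$, then*
$$N(\varepsilon)\approx N_0(\varepsilon)\approx\sup_{\gamma\ge\varepsilon}n_f\big(\gamma,\sqrt{\gamma/\eta}\big).$$

**Proof.** Let $C$ be solid, $z\in C$ and $H=\tau(C,s)$. There are at most $H$ disjoint groups of coordinates on each of which $z$ has norm at least $2s$, because keeping or deleting each group gives a tree. So at most $H$ coordinates have modulus at least $2s$. Greedy grouping shows that the other coordinates have total norm at most $3s\sqrt{H+1}$. Rounding the large coordinates to multiples of $s$ gives
$$n(C,s)\le c\,(\tau(C,s)+1)\log(2+d+D/s).\tag{4.4}$$
Slices of a separable function are solid, with the minimizer as origin. The largest slice of $\delta_X$ is $X$. Hence (4.4) also relates $n_f$ to $\tau_f$, and $n_g$ to $\tau_g$.

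Fix $\gamma\ge\varepsilon$ and put $A=c\Lambda^2(N_0(\varepsilon)+1)$. By (4.1) at accuracy $\gamma$, (4.4) and (2.1), for each $t$ one of $n_f(\gamma,t\delta)$ and $n_g(\gamma,\delta/t)$ is at most $A$. (When $\max\{t,1/t\}\ge D/\delta$, one of them equals $1$.) By monotonicity, some $t$ has both $n_f(\gamma,2t\delta)\le A$ and $n_g(\gamma,\delta/t)\le A$. Thus $Q_0(\gamma)\le5A$, and Theorem 3.1 gives the first assertion.

Now replace $N_0$ by $N$ in $A$ and take $k=\lceil A\rceil$. In the same way, (4.2) gives $n_f(\gamma,\delta\sqrt k)\le cA$ and $n_g(\gamma,\delta\sqrt k)\le cA$. Projecting $t$ onto $[k^{-1/2},k^{1/2}]$ proves (4.3).

The last assertion follows from $N_0\le N$ and $\min\{n_f,n_g\}\le Q_0$, $Q\le n_f+n_g$, where $n_f$ and $n_g$ are evaluated at $(\gamma,\delta)$. $\square$

To remove all symmetry assumptions, we construct trackers directly from the tree dimension.

**Lemma 4.2.** *Let $C$ be compact and convex with diameter at most $D$. Suppose that $0<p\le2$ and $\tau(C,\sigma)\le(R/\sigma)^p$ for all $\sigma>0$. Then $C$ has a tracker of radius $s$ and cost at most $c\,(1+(R/s)^p)\log^3(2+d+D/s)$.*

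**Proof.** *Case $p<1$.* We first show that a convex body $A\subset\mathbb R^r$ of volume at least $(75\sigma)^r$ has $\tau(A,\sigma)\ge r$. The Gaussian maximizes entropy for a given covariance. So on a convex body of volume at least $(25\sigma)^r$, the uniform distribution has standard deviation at least $6\sigma$ in some direction. Remove the slab of half-width $\sigma$ about the median in that direction. By (F2), each remaining piece has at least a third of the volume. This splitting can be repeated $r$ times.

Apply Lemma 2.1 to $P=C-C$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of $M$. Project onto the first $r$ eigenvectors. The projection of $MG$ has density at most $(\sqrt{2\pi}\lambda_r)^{-r}$, so the projection of $\kappa P$ has volume at least $\lambda_r^r$. By (F5), the projection of $C$ has volume at least $(\lambda_r/(4\kappa))^r$. Therefore
$$r\le\tau\big(C,\lambda_r/(300\kappa)\big)\le(300\kappa R/\lambda_r)^p.$$
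It follows that ${\rm tr}M\le s^{1-p}\sum_r\lambda_r^p\le cs(R/s)^p\log^2d$, and Lemma 2.3 applies.

*Case $p\ge1$.* Consider finite binary trees with leaves in a set $C'\subset C$. Each internal node has two children and carries an affine function with unit gradient that is nonpositive on the leaves of its left subtree. Descend by fair coin tosses through nodes $\phi_1,\dots,\phi_H$ to a leaf $Z$. The *score* of the tree is
$$\mathbb E\sum_{j=1}^H\big(\phi_j(Z)_+-s/4\big).$$
Let $\Psi(C')\ge0$ be the supremum of the scores. We show below that it is finite.

As center for $C'$, take $\mathbb EZ$ for a tree of score at least $\Psi(C')-s/4$. Keep this center until the current set $C''$ is at distance more than $s$ from it. Then some $\phi$ is nonpositive on $C''$ and at least $s$ at the center. Form a tree with root $\phi$, with any tree for $C''$ on the left and the chosen tree on the right. This gives
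$$\Psi(C')\ge\tfrac12\Psi(C'')+\tfrac12\big(\Psi(C')-s/4\big)+s/2-s/4.$$
So each change of center lowers $\Psi$ by at least $s/4$, and the cost is at most $4\Psi(C)/s$.

To bound $\Psi(C)$, we use the expert construction of [24]. Fix $\sigma$, write $\tau=\tau(C,\sigma)$, and let $H_\sigma$ count the indices with $\phi_j(Z)\ge2\sigma$. Maintain a set $A\ni Z$, initially $C$. At node $j$, one of $A\cap\{\phi_j\le0\}$ and $A\cap\{\phi_j\ge2\sigma\}$ has smaller tree dimension than $A$, where the empty set has dimension $-1$. Select such a set by a fixed rule, and replace $A$ by it if it contains $Z$. The set $I$ of replacement times has at most $\tau$ elements.

Given $I$ and the earlier tosses, one knows before toss $j$ either that $\phi_j(Z)>0$ or that $\phi_j(Z)<2\sigma$. In the first case, predict that the walk turns right. There are at least $H_\sigma$ predictions, and all are correct. For a fixed candidate $I$, the probability that the first $r$ predictions are made and are correct is at most $2^{-r}$. When $H=h$, there are at most $(h+1)^\tau$ candidates. A union bound over $h$ and $I$ gives
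$$\mathbb P\big(H_\sigma\ge(\tau+2)\log_2(H+1)+r\big)\le2^{-r},\qquad r>0.$$

Let $\sigma$ range over the numbers $2^is/16\le{\rm diam}(C)/2$ with $i\ge0$. For these scales $\tau(C,\sigma)\ge1$, and
$$\sum_j\phi_j(Z)_+\le sH/8+\sum_\sigma2\sigma H_\sigma .$$
With $\Gamma=\sum_\sigma\sigma\,\tau(C,\sigma)$, we conclude that
$$\Psi(C)\le\sup_{h\ge0}\{c\,\Gamma\log(h+2)-sh/8\}\le c\,\Gamma\log(2+\Gamma/s).$$
Finally, $\Gamma/s\le c(R/s)^p\log(2+D/s)$ because $p\ge1$, and $\Gamma/s\le cD^2/s^2$ by (2.1). $\square$

**Theorem 4.3.** *Let $X$ be any compact convex set, $f=g=\delta_X$, $0<p\le2$ and $R\ge D$.*

*(a) If $\tau(X,s)\le(R/s)^p$ for all $s>0$, then $N(\varepsilon)\le c\Lambda^4\big(1+(\eta R^2/\varepsilon)^{p/2}\big)$ for all $\varepsilon>0$.*

*(b) If $N_0(\varepsilon)\le(\eta R^2/\varepsilon)^{p/2}$ for all $\varepsilon>0$, then $\tau(X,s)\le c\,(R/s)^p\log(2+d+D/s)$ for all $s>0$.*

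**Proof.** For (a), run the phases of Theorem 3.1 with $k=1$, $\Omega=0$ and the trackers of Lemma 4.2. For (b), apply (4.1) with $t=1$ and $\varepsilon=\eta s^2/64$, noting that $\tau(X,s)=0$ when $s>D$. $\square$

**Remark 4.1.** Since $N_0\le N$, the same polynomial rates are attainable on $X\times X$ for general smooth coupling as for bilinear coupling. This holds for every $X$.

## 5. Examples

### 5.1 Strongly convex terms

Let $f$ and $g$ be strongly convex with moduli $\eta/\kappa_f$ and $\eta/\kappa_g$, where $\kappa_f\ge\kappa_g\ge1$. Their slices lie in balls of radii $\delta\sqrt{2\kappa_f}$ and $\delta\sqrt{2\kappa_g}$. Hence
$$Q(\gamma)\le c\min_k(\kappa_f/k+k\kappa_g)\le c\sqrt{\kappa_f\kappa_g}.$$
Up to logarithms, Theorem 3.1 thus contains the optimal bound of [4, 5].

### 5.2 Norm balls

Let $X$ and $Y$ be the unit $\ell_p$ and $\ell_q$ balls of $\mathbb R^d$, with $1\le q\le p\le2$. A point of $X$ has at most $s^{-p}$ coordinates of modulus above $s$, and the rest have squared norm at most $s^{2-p}$. Also, $X$ contains a cube $[-s,s]^r$ whenever $r\le\min\{d,s^{-p}\}$. By rounding as in (4.4), the first fact bounds $n(X,s)$ from above, and the second bounds $\tau(X,s)$ from below. Theorems 3.1 and 4.1 give
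$$N_0(\varepsilon)\approx\min\Big\{d,\ (\eta/\varepsilon)^{\frac{pq}{p+q}}\Big\},\qquad N(\varepsilon)\le c\Lambda^5\Big(1+(\eta/\varepsilon)^{\frac{p(q+2)}{2(p+2)}}\Big).$$
For $p=q$, both exponents equal $p/2$. The case $p=q=1$ recovers the rate of [10].

### 5.3 Entropy-regularized games

In Example 1.2, Euclidean strong convexity gives a complexity of order $\eta/\mu$. In fact, for $\varepsilon\le\mu/2$,
$$N(\varepsilon)\approx\min\big\{d,\sqrt{\eta/\mu}\big\}.$$

The slices are the sets $\{x:{\rm KL}(x\|x^0)\le\gamma/\mu\}$, where $x^0$ is a positive probability vector. By Pinsker's inequality, they lie in $\ell_1$ balls of radius $\sqrt{2\gamma/\mu}$. The covering estimate above and Theorem 3.1 give the upper bound.

For the lower bound, take $r\le\min\{d/2,\sqrt{\eta/(512\mu)}\}$, and let $2r$ coordinates of $x^0$ be at least $1/(4r)$. Move mass $\pm s$, with $s=8\sqrt{\varepsilon/\eta}$, within each of $r$ disjoint pairs of these coordinates. The resulting points are feasible and satisfy ${\rm KL}\le\chi^2\le8r^2s^2\le\varepsilon/\mu$. So $\tau_f(\varepsilon,s)\ge r$, and (4.1) applies.

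## 6. Some concluding remarks

We have bounded the gradient complexity of (1.1) from above and below for arbitrary nonsmooth terms with bounded domains. Up to logarithms, the bounds determine the complexity for regular terms with comparable blocks or bilinear coupling, and the attainable polynomial rates on $X\times X$ for every compact convex set $X$.

Three questions are not settled here.

1. For non-bilinear coupling between blocks of very different size, Theorem 3.1 and (4.3) can differ polynomially, as they do for $q<p$ in Section 5.2.
2. Theorem 4.3 compares power laws. We have not shown that the tree dimension of an arbitrary set at a single scale determines the complexity at the corresponding accuracy.
3. The lower bounds cover deterministic algorithms only.

## References

[1] Y.-H. Dai, J. Wang and L. Zhang, Majorized semi-proximal alternating coordinate method for nonsmooth convex-concave minimax optimization, arXiv:2012.11502.

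[2] A. Nemirovski, Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems, *SIAM J. Optim.* 15 (2004).

[3] Y. Ouyang and Y. Xu, Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems, *Math. Program.* 185 (2021).

[4] T. Lin, C. Jin and M. I. Jordan, Near-optimal algorithms for minimax optimization, COLT, 2020.

[5] D. Kovalev and A. Gasnikov, The first optimal algorithm for smooth and strongly-convex-strongly-concave minimax optimization, NeurIPS, 2022.

[6] J. Zhang, M. Hong and S. Zhang, On lower iteration complexity bounds for the convex concave saddle point problems, *Math. Program.* 194 (2022).

[7] S. Ke, S. Mei and J. Zhang, Efficient parameter-free first-order methods for nonsmooth composite minimax optimization, arXiv:2609.25752.

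[8] Optimal oracle complexity of saddle-point problems with nonlinear coupling, arXiv:2612.50851.

[9] C. Guzmán, Open problem: The oracle complexity of smooth convex optimization in nonstandard settings, COLT, 2015.

[10] T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov and D. Dvinskikh, The complexity of convex optimization with mismatched geometry, arXiv:2609.32910.

[11] N. Srebro and K. Sridharan, On convex optimization, fat shattering and learning, note, 2012.

[12] D. Martínez-Rubio *et al.*, The first-order oracle complexity of Lipschitz convex optimization in nondual settings, preprint, 2026 (cited from memory; not used in the proofs).

[13] A. Rakhlin, K. Sridharan and A. Tewari, Online learning via sequential complexities, *J. Mach. Learn. Res.* 16 (2015).

[14] G. Pisier, *The Volume of Convex Bodies and Banach Space Geometry*, Cambridge University Press, 1989.

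[15] L. Lovász and S. Vempala, The geometry of logconcave functions and sampling algorithms, *Random Structures Algorithms* 30 (2007).

[16] P. McMullen, Inequalities between intrinsic volumes, *Monatsh. Math.* 111 (1991).

[17] Z. Šidák, Rectangular confidence regions for the means of multivariate normal distributions, *J. Amer. Statist. Assoc.* 62 (1967).

[18] C. A. Rogers and G. C. Shephard, The difference body of a convex body, *Arch. Math.* 8 (1957).

[19] D. H. Hyers and S. M. Ulam, Approximately convex functions, *Proc. Amer. Math. Soc.* 3 (1952).

[20] J. Mourtada, Universal coding, intrinsic volumes, and metric complexity, arXiv:2303.07279.

[21] J. Abernethy, C. Lee, A. Sinha and A. Tewari, Online linear optimization via smoothing, COLT, 2014.

[22] C. Lemaréchal, A. Nemirovskii and Y. Nesterov, New variants of bundle methods, *Math. Program.* 69 (1995).

[23] G. Lan, Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization, *Math. Program.* 149 (2015).

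[24] S. Ben-David, D. Pál and S. Shalev-Shwartz, Agnostic online learning, COLT, 2009.
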